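# ORACLE ESTIMATION OF THE MEMORY PARAMETER IN HETEROSCEDASTIC REGRESSION MODELS WITH LONG MEMORY GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

We study estimation of the long memory (LM) parameter $H$ of the errors in the model $Y_t=\beta'r(X_t)+\sigma(X_t)u_t$, where $\sigma$ is unknown and may be nowhere continuous. The errors are Gaussian and independent of the design, and their spectral density is positive and regular away from its pole. The design is stationary and ergodic, and satisfies some moment conditions and a mild variance condition that holds for LM Gaussian designs. We replace the periodogram in the local Whittle criterion by the cross-periodogram of residuals and residual signs. For every bandwidth $n^{\epsilon}\le m\le n^{1-\epsilon}$, the resulting estimator is within $o_p(m^{-1/2})$ of the local Whittle estimator computed from the unobserved $u_t$. It thus inherits the rate and limit law of that oracle, although $\sigma$ is never estimated. In contrast, for i.i.d. design and nonconstant $\sigma$ with a finite fourth moment, the usual estimator based on pseudo residuals has an extra bias of exact order $(m/n)^{2H-1}$. When the regression function is known, the oracle rate is retained, up to a logarithmic factor, for arbitrary nonrandom scales with bounded coefficient of variation.

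**1. Introduction.** Suppose one observes $(X_t,Y_t)$, $1\le t\le n$, with $X_t\in\mathbb R^p$ and

$$Y_t=\beta'r(X_t)+e_t,\qquad e_t=\sigma(X_t)u_t,\qquad \beta\in\mathbb R^q. \tag{1.1}$$

Here $r$ is a known vector of functions and $\sigma$ is an unknown positive Borel function. Write $r_t:=r(X_t)$, $\sigma_t:=\sigma(X_t)$ and $\bar\sigma:=E\sigma_t$.

ASSUMPTION 1. The process $\{u_t\}$ is stationary Gaussian, has mean 0 and variance 1, and is independent of $\{X_t\}$. Its spectral density $f$ is positive and continuous on $(0,\pi]$ and differentiable on $(0,\pi)$. For some $1/2<H<1$ and $G_u>0$, $f(x)\sim G_ux^{1-2H}$ as $x\to0_+$, and $|df(x)/dx|\le Cf(x)/x$ on $(0,\pi)$.

ASSUMPTION 2. The process $\{X_t\}$ is stationary and ergodic. The variables $\sigma_t$, $\sigma_tr_t$ and $r_t/\sigma_t$ have finite second moments, and $Er_tr_t'$ is nonsingular. For some $c>0$, $\operatorname{Var}(n^{-1}\sum_{t=1}^n\sigma_t)=O(n^{-c})$.

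Fractional Gaussian noise and invertible Gaussian FARIMA processes with LM satisfy Assumption 1. For a Gaussian design with LM parameter $h<1$, the last condition of Assumption 2 holds with $c=2-2h$ for every square integrable $\sigma$.

Let $\lambda_j:=2\pi j/n$ and $w_a(x):=(2\pi n)^{-1/2}\sum_{t=1}^na_te^{\mathbf itx}$. Given real numbers $P_1,\dots,P_m$, let $H_P$ minimize the local Whittle criterion

$$\log\Big(\frac1m\sum_{j=1}^m\lambda_j^{2\psi-1}P_j\Big)-\frac{2\psi-1}{m}\sum_{j=1}^m\log\lambda_j,\qquad a_1\le\psi\le a_2. \tag{1.2}$$

If the first sum is not positive for all such $\psi$, put $H_P:=a_1$.

ASSUMPTION 3. We have $1/2<a_1<H<a_2<1$, and $n^\epsilon\le m\le n^{1-\epsilon}$ for some $\epsilon>0$.

The *oracle* $\hat H_u$ uses $P_j=I_j:=|w_u(\lambda_j)|^2$; its limit theory is given in [13]. Guo and Koul [7] use instead the periodogram $\tilde I_j$ of the pseudo residuals $\tilde e_t:=Y_t-\tilde\beta'r_t$, where $\tilde\beta$ is the least squares estimator (LSE). For LM Gaussian design and moving average errors, they show that this estimator, $\tilde H$, is $\log(n)$-consistent. So under random design one can estimate $H$ without knowing $\sigma$. We ask whether anything at all has to be lost by not knowing it.

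The difficulty is that $Ee_se_t=E(\sigma_s\sigma_t)Eu_su_t$. The spectral density of $e_t$ is therefore $\bar\sigma^2f$ plus a term which is at least $\operatorname{Var}(\sigma_t)\inf f$, and which can have a pole of its own when the design has LM. Dividing by an estimate of $\sigma$ is the obvious remedy, but a merely measurable $\sigma$ cannot be estimated at any guaranteed rate. Our starting point is that $\operatorname{sgn}(e_t)=\operatorname{sgn}(u_t)$, whence

$$E\,e_s\operatorname{sgn}(e_t)=(2/\pi)^{1/2}\,\bar\sigma\,Eu_su_t\qquad\text{for all }s,t, \tag{1.3}$$

including $s=t$. The cross-spectrum of the errors and their signs is thus an exact multiple of $f$, whatever the design and $\sigma$ may be. We show that the information discarded in taking signs is asymptotically nil at low frequencies.

Identity (1.3) is a case of Bussgang's theorem [1]. Products of observations and signs are used to estimate Gaussian correlograms in [9], and signs serve as instruments in autoregression in [17]. For residual based estimation of $H$ with nonrandom design, see [14] for constant $\sigma$ and [6] for smooth $\sigma$ and standardized residuals. The effect of an additive perturbation on the local Whittle estimator is studied in [3]. In [8] and [4] the perturbation is modeled locally, as white noise or through a polynomial. This reduces the bias, but the limiting variance is larger than that of the oracle. In [15] and [2] the heteroscedasticity acts on the innovations of the LM filter rather than on its output, so that the distortion above does not arise. We know of no earlier estimator that matches the oracle in (1.1) without smoothness of $\sigma$. Our errors are less general than those of [7], because (1.3) needs normality, and we make no claim for non-Gaussian errors.

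Section 2 constructs estimated signs $\hat s_t$. Section 3 shows, under Assumptions 1–3, that the cumulated cross-periodogram of $\tilde e_t$ and $\hat s_t$ is close to a random multiple of the cumulated periodogram of $u_t$. Section 4 deduces that the corresponding estimator satisfies $\hat H-\hat H_u=o_p(m^{-1/2})$, and finds the bias of $\tilde H$ under i.i.d. design. Section 5 treats unobserved scales when the regression function is known. Matrix lemmas and three of the proofs are in the Appendix.

Throughout, $d:=H-1/2$, and $C,c$ are positive constants that may change from line to line. A prime denotes transposition and a dot differentiation. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $D_a:=\operatorname{diag}(a_1,\dots,a_n)$, and $\odot$ is the entrywise product. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, in the nonnegative definite order when $a,b$ are matrices. For a random variable, $\zeta=\mathcal O(b)$ means $\zeta=O_p(b\log^Cn)$. For an array, $\zeta_l=\mathcal O(b_l)$ means that, with probability tending to one, $|\zeta_l|\le\Xi_n\zeta_l^*$ for all $1\le l\le m$, where $\Xi_n=O_p(1)$ and $E\zeta_l^*\lesssim b_l$ uniformly in $l$.

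Frequency indices are taken modulo $n$ in $(-n/2,n/2]$. Let $v_j:=n^{-1/2}(e^{\mathbf it\lambda_j})_{t=1}^n$, $\omega_j:=2\pi\max(|j|,1)/n$, and

$$\Omega_\delta:=\sum_j\omega_j^{-2\delta}v_jv_j^*,\qquad\Omega:=\Omega_d,\qquad B=B_l:=\frac12\sum_{1\le|j|\le l}\omega_j^{2d}v_jv_j^* .$$

These matrices are real, symmetric and circulant, and $B$ annihilates constant vectors. Whenever $l$ is present, $\lambda$ stands for $\lambda_l$. Finally, $\Gamma$ is the covariance matrix of $u=(u_1,\dots,u_n)'$, and $R$ is the matrix with rows $r_t'$.

**2. Estimation of the signs.** The error of the LSE is generally of order $n^{H-1}$, which is too large for our treatment of the signs. This section provides a better centering for them.

Fix $\kappa>0$ with $\kappa^2<2\pi\inf f$. Enlarging the probability space, we may write

$$u_t=W_t+\kappa\xi_t,$$

where $W$ is stationary Gaussian, the $\xi_t$ are i.i.d. $N(0,1)$, and $X,W,\xi$ are independent. Let $E^*$ denote expectation given $X$ and $W$. Put $\rho_t:=r_t/\sigma_t$ and $g_\theta(w):=2\Phi((w-\theta)/\kappa)-1$, where $\Phi$ is the $N(0,1)$ distribution function. With $\operatorname{sgn}0:=1$, the sign of $Y_t-(\beta+\Delta)'r_t$ is

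$$s_t(\Delta):=\operatorname{sgn}(u_t-\Delta'\rho_t)=g_0(W_t-\Delta'\rho_t)+N_t(\Delta). \tag{2.1}$$

The $N_t(\Delta)$ so defined are conditionally independent, and

$$E^*N_t(\Delta)=0,\qquad E^*\xi_tN_t(\Delta)=\kappa\,\dot g_0(W_t-\Delta'\rho_t). \tag{2.2}$$

LEMMA 2.1. *If $\zeta_t$ is a function of $X$, $W$ and $\xi_t$, then*

$$E^*\sup_{\Delta\in\mathbb R^q}\Big|\sum_{t=1}^n\{\zeta_tN_t(\Delta)-E^*\zeta_tN_t(\Delta)\}\Big|^2\le C\log n\sum_{t=1}^nE^*\zeta_t^2 .$$

PROOF. By symmetrization, it suffices to bound $\sup_\Delta|\sum_t\varepsilon_t\zeta_tN_t(\Delta)|$ for Rademacher variables $\varepsilon_t$. Now $N_t(\Delta)$ is the average of $s_t(\Delta)-s_t^\dagger(\Delta)$ over an independent copy $\xi_t^\dagger$ of $\xi_t$. By Jensen's inequality we may therefore replace $N_t$ by $s_t$ or $s_t^\dagger$. As $\Delta$ varies, each of these sign vectors takes at most $(n+1)^q$ values. The maximal inequality for finitely many sub-Gaussian sums completes the proof; see Sections 2.2, 2.3 and 2.6 of [18]. □

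Let $\mathcal G:=\{g_\theta,\dot g_\theta:|\theta|\le1\}$. These functions and their first derivatives are uniformly bounded. If $L(g)$ is a finite linear combination of values of $g$ and $\dot g$, then $\partial_\theta L(g_\theta)=-L(\dot g_\theta)$, and so

$$\sup_{|\theta|\le1}|L(g_\theta)|\le\int_{-1}^1\{|L(g_\theta)|+|L(\dot g_\theta)|\}\,d\theta. \tag{2.3}$$

The true signs are independent of the design. We exploit this through differenced instruments, which suppress frequency zero in the spirit of [16]. Let $\mathbb H$ be the complex $L_2$ space of the standard normal law on $\mathbb R^p$. Put $\phi_t(z):=\exp(\mathbf iz'X_t)$ for $1\le t\le n$, $\phi_0:=\phi_n$, $y_t:=\phi_t-\phi_{t-1}$, and

$$T_n(b):=\Big\|\frac1n\sum_{t=1}^ny_t\operatorname{sgn}(Y_t-b'r_t)\Big\|_{\mathbb H}.$$

This is explicitly computable, since $\langle\phi_s,\phi_t\rangle=\exp(-\|X_s-X_t\|^2/2)$, and it takes finitely many values. Let $\hat\beta$ be a measurable minimizer of $T_n$ over $\|b-\tilde\beta\|\le1/\log n$, and set

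$$\hat s_t:=\operatorname{sgn}(Y_t-\hat\beta'r_t),\qquad\hat\Delta:=\hat\beta-\beta,\qquad\tilde\Delta:=\tilde\beta-\beta .$$

Let $\mathcal N$ be the space of those $\Delta$ for which $\Delta'\rho_t$ is a.s. constant. It is nontrivial, for instance, in a homoscedastic model with an intercept. If $\Delta_\perp$ is the component of $\Delta$ orthogonal to $\mathcal N$, then

$$\Delta'\rho_t=\theta+\Delta_\perp'\rho_t,\qquad|\theta|\le C\|\Delta\|,$$

with $\theta$ free of $t$. Write $\hat\theta$ and $\hat\Delta_\perp$ for these quantities at $\hat\Delta$.

LEMMA 2.2. *Under Assumptions 1 and 2, $\tilde\Delta=\mathcal O(n^{d-1/2})$, $\hat\theta=o_p(1)$ and $\hat\Delta_\perp=\mathcal O(n^{-1/2})$.*

PROOF. By Lemma A.1 below, the largest eigenvalue of $\Gamma$ is $\lesssim n^{2d}$. Hence $E\|R'D_\sigma u\|^2\lesssim n^{1+2d}$, and the first claim follows from the ergodic theorem for $R'R/n$. With probability tending to one, $\beta$ is then an admissible value of $b$ and $\|\hat\Delta\|\le2/\log n$. This gives the second claim.

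For the third, use (2.1) to split $n^{-1}\sum_ty_ts_t(\Delta)$, $\|\Delta\|\le2/\log n$, into

$$\frac1n\sum_ty_tN_t(\Delta)+\frac1n\sum_ty_tg_\theta(W_t)+\frac1n\sum_ty_t\{g_\theta(W_t-\Delta_\perp'\rho_t)-g_\theta(W_t)\}.$$

The first term is $\mathcal O(n^{-1/2})$ in $\mathbb H$, uniformly in $\Delta$, by Lemma 2.1 applied for each $z$ and integrated.

For each $z$ we have $\sum_ty_t=0$ and $|v_j^*y|=|1-e^{\mathbf i\lambda_j}||v_j^*\phi|$, so that $y^*\Omega y\le Cn$. Lemma A.2 and (2.3) now show that the second term is also uniformly $\mathcal O(n^{-1/2})$.

By Taylor's formula, the third term is $-n^{-1}\sum_ty_t\dot g_0(W_t)\rho_t'\Delta_\perp$, with an error at most $C\|\Delta\|\|\Delta_\perp\|n^{-1}\sum_t(1+\|\rho_t\|^2)$. Since $W$ is mixing and independent of $X$, the pair $(X,W)$ is ergodic. The third term is therefore

$$-E\dot g_0(W_1)\,K\Delta_\perp+o_p(1)\|\Delta_\perp\|,\qquad K\Delta:=E(\phi_2-\phi_1)\rho_2'\Delta .$$

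Suppose $K\Delta=0$, and put $k(X_t):=\Delta'\rho_t$. Uniqueness of Fourier transforms gives $E(k(X_2)\mid X_1)=k(X_1)$. Then $E(k(X_2)-k(X_1))^2=0$, and ergodicity forces $\Delta\in\mathcal N$. Thus $K$ is injective on $\mathcal N^\perp$, and

$$(c-o_p(1))\|\hat\Delta_\perp\|-\mathcal O(n^{-1/2})\le T_n(\hat\beta)\le T_n(\beta)=\mathcal O(n^{-1/2}).\qquad\square$$

**3. Asymptotics of the cross-periodogram.** In this section we compare $I_j$ with

$$J_j:=\operatorname{Re}\,w_{\tilde e}(\lambda_j)\overline{w_{\hat s}(\lambda_j)} .$$

The sum $\sum_{j\le l}\lambda_j^{2d}I_j$ has fluctuations of order $l^{1/2}$. The next theorem says that the error made in passing to $J_j$ is smaller, apart from one scale factor common to all frequencies.

THEOREM 3.1. *Under Assumptions 1–3, there are $c>0$ and random variables $\Lambda_n\to_p(2/\pi)^{1/2}\bar\sigma$ such that*

$$\sum_{j=1}^l\lambda_j^{2d}(J_j-\Lambda_nI_j)=\mathcal O(l^{1/2-c}),\qquad1\le l\le m. \tag{3.1}$$

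The proof rests on the following lemma, proved in the Appendix. Let $g(W)$ denote the vector with entries $g(W_t)$, and define

$$\Lambda(g):=\frac1n\sum_t\sigma_t\dot g(W_t),\qquad S(g):=u'D_\sigma Bg(W)+\kappa^2B_{11}\sum_t\sigma_t\dot g(W_t)-\Lambda(g)\,u'Bu .$$

LEMMA 3.1. *Under Assumptions 1–3, there is $c>0$ such that $E|S(g)|\lesssim l^{1/2}\lambda^c$, uniformly in $g\in\mathcal G$ and $l\le m$.*

PROOF OF THEOREM 3.1. Call an array *negligible* if it is $\mathcal O(l^{1/2-c})$ for some $c>0$. Since $\lambda\le Cl^{-\epsilon}$, arrays that are $\mathcal O(l^{1/2}\lambda^c)$ or $\mathcal O(l^d)$ are negligible. The left side of (3.1) equals $(\tilde e'B\hat s-\Lambda_nu'Bu)/2\pi$, and

$$\tilde e=D_\sigma W+\kappa D_\sigma\xi-R\tilde\Delta .$$

Lemmas A.1, A.3 and 2.2, and the definition of $B$, give

$$\begin{gathered}E\|BD_\sigma u\|^2+E\|BD_\sigma W\|^2\lesssim l\lambda^{2d},\qquad\|\tilde\Delta\|\,\|BR\|=\mathcal O(l^d),\\ E\|BD_\sigma\|^2\le Cl\lambda^{4d},\qquad n^{1/2}B_{11}\le l^{1/2}\lambda^{2d}.\end{gathered} \tag{3.2}$$

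*Step 1: the noise in the signs.* By Lemma 2.1 and (3.2), both $W'D_\sigma BN(\Delta)$ and $\tilde\Delta'R'BN(\Delta)$ are negligible, uniformly in $\Delta$. It remains to treat $\xi'D_\sigma BN(\Delta)$.

Its off-diagonal part is four times the average, over a uniformly chosen subset $A$ of $\{1,\dots,n\}$, of

$$\sum_{t\notin A}N_t(\Delta)\sum_{s\in A}B_{st}\sigma_s\xi_s .$$

Condition on $A$ and on $\{\xi_s:s\in A\}$, and apply Lemma 2.1. The expected supremum over $\Delta$ is $\lesssim(E\|BD_\sigma\|^2)^{1/2}$, so this part is negligible.

To the diagonal part apply Lemma 2.1 with $\zeta_t=\sigma_t\xi_t$, together with (2.2) and the last bound in (3.2). Altogether, up to a negligible array,

$$\tilde e'B\hat s=\sum_t(B\tilde e)_t\,g_0(W_t-\hat\Delta'\rho_t)+\kappa^2B_{11}\sum_t\sigma_t\dot g_0(W_t-\hat\Delta'\rho_t). \tag{3.3}$$

*Step 2: removal of $\hat\Delta_\perp$.* The functions $g_0$ and $\dot g_0$ are Lipschitz. Replacing $\hat\Delta'\rho_t$ by $\hat\theta$ therefore changes (3.3) by at most

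$$C\|\hat\Delta_\perp\|\Big\{\|B\tilde e\|\Big(\sum_t\|\rho_t\|^2\Big)^{1/2}+B_{11}\sum_t\|r_t\|\Big\}.$$

This is negligible by Lemma 2.2 and (3.2).

*Step 3: removal of $\tilde\Delta$.* As $B$ annihilates constants, Lemma A.2 gives, uniformly in $g\in\mathcal G$,

$$E\|R'Bg(W)\|^2\lesssim E\operatorname{tr}(R'B\Omega BR)\le Cn\lambda^{2d}.$$

By (2.3) and Lemma 2.2, $\tilde\Delta'R'Bg_{\hat\theta}(W)=\mathcal O(l^d)$.

*Step 4.* Take $\Lambda_n:=\Lambda(g_{\hat\theta})$. The preceding steps show that $\tilde e'B\hat s-\Lambda_nu'Bu$ differs from $S(g_{\hat\theta})$ by a negligible array. The latter is negligible by Lemma 3.1 and (2.3). Finally, $\hat\theta\to_p0$, so $\Lambda_n\to_p\bar\sigma E\dot g_0(W_1)$. This expectation is twice the density of $u_1$ at zero, that is, $(2/\pi)^{1/2}$. □

**4. Estimation of $H$.** Our estimator is $\hat H:=H_J$, obtained by using $P_j=J_j$ in (1.2). To analyze it, put $\alpha:=2(\psi-H)$, which ranges over a compact interval $\mathcal I\subset(-1,1)$, and let

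$$A_P(\alpha):=\frac1m\sum_{j=1}^m\Big(\frac jm\Big)^\alpha\lambda_j^{2d}P_j,\qquad\ell_m:=-\frac1m\sum_{j=1}^m\log\frac jm\to1 .$$

Up to an additive constant, (1.2) equals $L_P(\alpha):=\log A_P(\alpha)+\alpha\ell_m$. Its minimizer is $\alpha_P:=2(H_P-H)$. The next lemma adapts the argument of [13].

LEMMA 4.1. *Let Assumptions 1 and 3 hold.*

(a) *Suppose $\mathcal D_l:=\sum_{j\le l}\lambda_j^{2d}P_j=\mathcal O(l^\gamma)$, where $0<\gamma\le1$. Then, for each $\alpha_1>-1$, $A_P$ and its first two derivatives are $\mathcal O(m^{\max(\gamma,-\alpha_1)-1})$, uniformly over $\alpha\in\mathcal I$ with $\alpha\ge\alpha_1$.*

(b) *$A_I(\alpha)\to G_u/(1+\alpha)$ in $C^2(\mathcal I)$, in probability.*

(c) *Suppose $A_P/\Lambda_n-A_I\to_p0$ in $C^2(\mathcal I)$ for some positive random variables $\Lambda_n$. Then $\alpha_P\to_p0$ and*

$$H_P-\hat H_u=-\Big(\frac12+o_p(1)\Big)\frac{d}{d\alpha}\log\frac{A_P}{A_I}\bigg|_{\alpha=\alpha_P}.$$

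PROOF. Summation by parts bounds each of the three functions in (a) by

$$Cm^{-1}\log^2n\,\Big\{|\mathcal D_m|+\sum_{l<m}l^{-1}(l/m)^{\alpha_1}|\mathcal D_l|\Big\},$$

which gives the stated order.

By Lemma A.1, $\sum_{j\le l}\lambda_j^{2d}(I_j-f(\lambda_j))$ has mean $O(\log^2n)$ and variance $\lesssim\operatorname{tr}(B\Omega B\Omega)\le l$. By (a) we may thus replace $I_j$ by $f(\lambda_j)$ in (b). What remains is convergence of Riemann sums.

In (c), both $L_I$ and $L_P-\log\Lambda_n$ converge in $C^2(\mathcal I)$ to $\log G_u-\log(1+\alpha)+\alpha$. This limit is strictly convex, is minimized at the interior point $0$, and has second derivative 1 there. Hence $\alpha_I$ and $\alpha_P$ tend to zero, and with probability tending to one they are stationary points. The claim follows from

$$\dot L_I(\alpha_P)-\dot L_P(\alpha_P)=\dot L_I(\alpha_P)-\dot L_I(\alpha_I)=(1+o_p(1))(\alpha_P-\alpha_I).\qquad\square$$

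THEOREM 4.1. *Under Assumptions 1–3, there is $c>0$ such that*

$$\hat H-\hat H_u=O_p(m^{-1/2-c}).$$

PROOF. Take $c<1/4$ in Theorem 3.1, and apply Lemma 4.1(a) to $J_j-\Lambda_nI_j$. It shows that $A_J-\Lambda_nA_I$ tends to zero in $C^2(\mathcal I)$. It also shows that this difference and its derivative are $\mathcal O(m^{-1/2-c})$ on $\alpha\ge-1/4$. Now use parts (b) and (c). As $m\ge n^\epsilon$, the logarithms are absorbed by decreasing $c$. □

Theorem 4.1 requires no second-order condition on $f$ at zero, and it holds even for bandwidths at which the bias of the oracle dominates. Under the usual second-order condition it yields the following corollary. The expansion of $\hat H_u$ behind it is essentially that of [13]; a short proof under our assumptions is in the Appendix.

COROLLARY 4.1. *Suppose Assumptions 1–3 hold and $f(x)=G_ux^{1-2H}(1+O(x^\nu))$ as $x\to0_+$, for some $\nu>0$. Then*

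$$\hat H-H=\tfrac12m^{-1/2}Z_n+O_p((m/n)^\nu),\qquad Z_n\to_dN(0,1).$$

*In particular, $m^{1/2}(\hat H-H)\to_dN(0,1/4)$ if $m=o(n^{2\nu/(2\nu+1)})$, and $\hat H-H=O_p(n^{-\nu/(2\nu+1)})$ if $m\asymp n^{2\nu/(2\nu+1)}$.*

The last rate is the one identified in [5] as minimax for a directly observed Gaussian series. The next result, also proved in the Appendix, shows that the signs bring a real improvement even when the design has no memory.

THEOREM 4.2. *Suppose Assumptions 1–3 hold, the $X_t$ are i.i.d., and $E\sigma_1^4<\infty$. Then*

$$\tilde H-\hat H_u=-\frac{(2H-1)\operatorname{Var}(\sigma_1)}{16\pi H^2G_u\bar\sigma^2}\,\lambda_m^{2H-1}+o_p\big(\lambda_m^{2H-1}+m^{-1/2}\big).$$

REMARK 4.1. In the setting of Theorem 4.2, let $\operatorname{Var}(\sigma_1)>0$ and $\nu=2$, as for FARIMA errors. At the bandwidth $m\asymp n^{4/5}$ mentioned in [7], the error of $\tilde H$ has exact order $n^{-(2H-1)/5}$, while that of $\hat H$ is $O_p(n^{-2/5})$. No bandwidth allowed by Assumption 3 gives $\tilde H$ a rate better than $n^{-(2H-1)/(4H-1)}$, which is always slower than $n^{-1/3}$.

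REMARK 4.2. The lack-of-fit test of [7] also needs an estimator of $G_u$. Under the conditions of Corollary 4.1, $\alpha_J\log n\to_p0$, and $n^{-1}\sum_t|\tilde e_t|\to_p(2/\pi)^{1/2}\bar\sigma$. The proof of Theorem 4.1 therefore gives

$$\Big(\frac1n\sum_t|\tilde e_t|\Big)^{-1}\frac1m\sum_{j=1}^m\lambda_j^{2\hat H-1}J_j\to_pG_u .$$

**5. Unobserved scales.** The design enters $\hat H$ only through the estimation of $\beta$. In this section the regression function is known, so that $e_t=\sigma_tu_t$ is observed. The positive scales $\sigma_t$ need not be related to any covariate. Let $\hat H$ be computed from $e_t$ and $\operatorname{sgn}(e_t)$.

THEOREM 5.1. *Let $\{u_t\}$ be as in Assumption 1, and let Assumption 3 hold.*

(a) *Suppose $\{\sigma_t\}$ is stationary, independent of $\{u_t\}$ and square integrable, with $\operatorname{Var}(n^{-1}\sum_t\sigma_t)=O(n^{-c})$ for some $c>0$. Then the conclusion of Theorem 4.1 holds.*

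(b) *Fix $K<\infty$. Uniformly over all nonrandom positive $\sigma_1,\dots,\sigma_n$ with $n^{-1}\sum_t\sigma_t^2\le K(n^{-1}\sum_t\sigma_t)^2$,*

$$\hat H-\hat H_u=O_p(m^{-1/2}\log^Cn).$$

PROOF. In the proof of Theorem 3.1, take $\tilde\Delta=\hat\Delta=0$ and $\Lambda_n=\Lambda(g_0)$. Steps 2 and 3 disappear, and (A.6) gives the limit of $\Lambda_n$. The other steps use only the properties of $\sigma_t$ listed in (a), which proves (a).

For (b), rescale so that $n^{-1}\sum_t\sigma_t=1$, and put $\bar\sigma:=1$. The variance condition enters the proof of Lemma 3.1 only through (A.4) and (A.6). Bound (A.6) still holds, since now $\sum_t(\sigma_t-\bar\sigma)=0$. In place of (A.4), use (A.3) with $\delta=d$. This gives $E|S(g_0)|\lesssim l^{1/2}$. All other bounds depend on the scales only through $K$. Hence (3.1) holds with $\mathcal O(l^{1/2})$ on the right, and Lemma 4.1 completes the proof. □

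Thus, under the condition on $f$ in Corollary 4.1, the rate $n^{-\nu/(2\nu+1)}$ survives up to a logarithmic factor even with one unknown scale for each observation.

## APPENDIX

We first compare $\Gamma$ with the circulant matrix $\Gamma_0:=2\pi\sum_jf(\omega_j)v_jv_j^*$. The calculation is a form of the standard approximation of discrete Fourier transforms; compare [13]. By Assumption 1, $f(x)\asymp|x|^{-2d}$, so $c\Omega\le\Gamma_0\le C\Omega$.

LEMMA A.1. *Let $F:=\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}-\mathrm{Id}$. Under Assumption 1,*

$$\|F\|\le C\log n,\qquad|EI_j/f(\lambda_j)-1|\le Cj^{-1}\log(1+j),\quad1\le j\le n/2 .$$

*Consequently $\Gamma\lesssim\Omega$ and, for every real matrix $K$,*

$$|\operatorname{tr}K(\Gamma-\Gamma_0)|^2\lesssim\operatorname{tr}(K'\Omega K\Omega). \tag{A.1}$$

PROOF. The functions $k_j(x):=(2\pi)^{-1/2}\sum_tv_j(t)e^{-\mathbf itx}$ are orthonormal on $[-\pi,\pi]$. With distances measured on the circle,

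$$|k_j(x)|^2\le C\min\{n,\;n^{-1}|x-\lambda_j|^{-2}\}. \tag{A.2}$$

Let $b_j:=\{(f/f(\omega_j))^{1/2}-1\}k_j$. In the basis $\{v_j\}$, $\mathrm{Id}+F$ is the Gram matrix of the functions $k_j+b_j$.

Take $j\ge1$. On $|x-\lambda_j|\le\lambda_j/2$ we have $|f(x)/f(\lambda_j)-1|\le C|x-\lambda_j|/\lambda_j$. By (A.2), this range contributes at most $C/j$ to $\int|b_j|^2$, and at most $Cj^{-1}\log(1+j)$ to $\int|f/f(\lambda_j)-1||k_j|^2$. The remaining range contributes to either integral at most

$$\frac Cn\int\frac{1+(\lambda_j/|x|)^{2d}}{(|x|+\lambda_j)^2}\,dx\le\frac Cj .$$

Since $EI_j=\int f|k_j|^2$, the second claim follows.

Negative $j$ are symmetric, and $\int|b_0|^2\le C$. So $\beta_n:=\sum_j\int|b_j|^2\le C\log n$, and $\|F\|\le2\beta_n^{1/2}+\beta_n\le C\log n$. The two consequences follow from $\Gamma=\Gamma_0^{1/2}(\mathrm{Id}+F)\Gamma_0^{1/2}$ and the Cauchy–Schwarz inequality. □

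Let $V$ be the correlation matrix of $(W_1,\dots,W_n)$, and let $d_1:=\max(2d-1/2,\,d/2)$. Note that $0<d_1<d$.

LEMMA A.2. *Under Assumption 1, $\Omega\odot\Omega\le C\Omega_{d_1}$, $V\lesssim\Omega$, and $V^{\odot k}\lesssim\Omega_{d_1}$ uniformly in $k\ge2$. Hence $\operatorname{Cov}(g(W))\lesssim\Omega$, uniformly over functions $g$ bounded by a fixed constant.*

PROOF. Since $v_jv_j^*\odot v_kv_k^*=n^{-1}v_{j+k}v_{j+k}^*$, the eigenvalues of $\Omega\odot\Omega$ are $n^{-1}\sum_j\omega_j^{-2d}\omega_{i-j}^{-2d}$. These are of order at most $\omega_i^{1-4d}$, $\log(2\pi/\omega_i)$ or 1, according as $4d>1$, $4d=1$ or $4d<1$. This proves the first claim. The second follows from $V\le C\Gamma$.

Entrywise multiplication by a nonnegative definite matrix preserves order, so induction gives the third claim for each fixed $k$. The symbol of $V^{\odot k}$ is the $k$-fold convolution of a probability density that lies in $L_s$ for some $s>1$. By Young's inequality it is bounded for some $k_0$, and the same bound then holds for all $k\ge k_0$. This gives uniformity. The last claim follows from the Hermite expansion of $g$. □

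LEMMA A.3. *For every $a\in\mathbb R^n$ and $0\le\delta\le d$,*

$$\operatorname{tr}(D_a\Omega D_aB\Omega_\delta B)\le Cl\lambda^{2(d-\delta)}\|a\|^2/n. \tag{A.3}$$

*Under Assumptions 2 and 3, with $\check\sigma_t:=\sigma_t-\bar\sigma$, there is $c>0$ such that*

$$E\operatorname{tr}(D_{\check\sigma}\Omega D_{\check\sigma}B\Omega B)\le Cl\lambda^c. \tag{A.4}$$

PROOF. Let $p_i:=|v_i^*a|^2/n$, so that $\sum_ip_i=\|a\|^2/n$. We have $v_k^*D_av_j=n^{-1/2}v_{k-j}^*a$ and $B\Omega_\delta B\le\lambda^{4d-2\delta}\sum_{|j|\le l}v_jv_j^*$. The trace in (A.3) is therefore at most

$$\lambda^{4d-2\delta}\sum_ip_i\sum_{|j|\le l}\omega_{i+j}^{-2d}\le Cl\lambda^{4d-2\delta}\sum_ip_i(\lambda+\omega_i)^{-2d}.$$

This proves (A.3).

Now take $a=\check\sigma$ and $\delta=d$. Indices with $\omega_i>\lambda^{1/2}$ contribute at most $Cl\lambda^d$ in expectation. Let $\mu$ be the spectral measure of $\check\sigma$. Then $Ep_i=2\pi n^{-1}\int|k_i|^2d\mu$, and $2\pi\sum_i|k_i|^2=n$. By (A.2),

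$$\sum_{\omega_i\le\lambda^{1/2}}Ep_i\le\mu([-\lambda^{1/4},\lambda^{1/4}])+C/n .$$

Finally, $\mu([-x,x])\le C\operatorname{Var}(N^{-1}\sum_{t\le N}\sigma_t)\le Cx^c$ for $N=\lfloor1/x\rfloor$. □

PROOF OF LEMMA 3.1. Write $\Lambda:=\Lambda(g)$, $\eta_t:=\dot g(W_t)$, $\bar\eta:=E\eta_t$ and $\check\eta_t:=\eta_t-\bar\eta$. By Gaussian integration by parts, $\check g(w):=g(w)-Eg(W_1)-\bar\eta w$ has Hermite rank at least 2. For $Z$ equal to $W$, $u$ or $\xi$, and a function $k$, define

$$M(a,k,Z):=\sum_{s,t}B_{st}a_s\{u_sk(Z_t)-E(u_sZ_t)\dot k(Z_t)\}.$$

Suppose $k(Z_t)$ has mean zero and coefficients $c_i$, $i\ge1$, in the orthonormal Hermite basis. The $i$th Hermite component of $k$ turns the expression in braces into a multiple Wiener integral of order $i+1$; see Section 2.7 of [11]. Integrals of different orders are orthogonal, and symmetrizing a kernel does not increase its norm. Hence, for nonrandom $a$,

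$$EM(a,k,Z)^2\le\sum_{i\ge1}(i+1)c_i^2\operatorname{tr}(D_a\Gamma D_aBV_Z^{\odot i}B), \tag{A.5}$$

where $V_Z$ is the correlation matrix of $Z$. Moreover, $\sum_i(i+1)c_i^2\le Ek^2(Z_1)+E\dot k^2(Z_1)$. We apply (A.5) conditionally on the design.

We also need that $\Lambda-\bar\sigma\bar\eta=\bar\eta\,n^{-1}\sum_t\check\sigma_t+n^{-1}\sigma'\check\eta$. By Assumption 2 and Lemma A.2,

$$E(\Lambda-\bar\sigma\bar\eta)^2\lesssim n^{-c}+n^{2d-1}. \tag{A.6}$$

Let $\iota(w):=w$. Since $B\mathbf 1=0$, $W=u-\kappa\xi$ and $\Gamma=\operatorname{Cov}(W)+\kappa^2\mathrm{Id}$, we have the identity

$$\begin{aligned}S(g)={}&M(\sigma,\check g,W)-\kappa\bar\eta M(\sigma,\iota,\xi)+\bar\eta M(\check\sigma,\iota,u)\\&+(\bar\sigma\bar\eta-\Lambda)M(\mathbf 1,\iota,u)+S^*,\end{aligned}$$

where

$$S^*:=\sigma'(B\odot\Gamma)\eta-\Lambda\operatorname{tr}(B\Gamma).$$

By (A.5) and Lemmas A.1–A.3, the second moments of the four $M$ terms are, in order, $\lesssim l\lambda^{2(d-d_1)}$, $l\lambda^{2d}$, $l\lambda^c$ and $l$. In view of (A.6), it remains to bound $S^*$. This expression is linear in $\Gamma$, and we treat $\Gamma_0$ and $\Gamma-\Gamma_0$ separately.

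*The part $\Gamma_0$.* Let $b_j:=\frac12\omega_j^{2d}I(1\le|j|\le l)$. The matrix $B\odot\Gamma_0$ is circulant, with eigenvalues

$$\mu_i=\frac{2\pi}n\sum_jb_{j-i}f(\omega_j),$$

and $\operatorname{tr}(B\Gamma_0)=n\mu_0$. Put $U:=B\odot\Gamma_0-\mu_0\mathrm{Id}$. Then $U\mathbf 1=0$, and the contribution of $\Gamma_0$ to $S^*$ is $\sigma'U\check\eta$.

For all $i$, $0\le\mu_i\le Cn^{-1}\lambda^{2d}\sum_{|j|\le l}\omega_j^{-2d}\le C\lambda$. For $1\le|i|\le l/4$, split the sum $\sum_j|b_{j-i}-b_j|\omega_j^{-2d}$ into three ranges. The range $|j|\le2|i|$ contributes at most $C|i|$. On $2|i|<|j|\le l-|i|$, each term is at most $C|i|/|j|$. On $l-|i|<|j|\le l+|i|$, each term is bounded. All other terms vanish. Thus $|\mu_i-\mu_0|\lesssim\min(\omega_i,\lambda)$ for every $i$, and $U\Omega U\lesssim\lambda^{2-2d}\mathrm{Id}$. By Lemma A.2,

$$E(\sigma'U\check\eta)^2\lesssim n\lambda^{2-2d}\le Cl\lambda^{1-2d}.$$

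*The part $\Gamma-\Gamma_0$.* Its contribution is $\operatorname{tr}K(\Gamma-\Gamma_0)$, where

$$K=D_\sigma BD_{\check\eta}+\bar\eta D_{\check\sigma}B+(\bar\sigma\bar\eta-\Lambda)B .$$

Apply (A.1) to the three matrices in turn. For the first, Lemma A.2 gives

$$E\,D_{\check\eta}\Omega D_{\check\eta}=\Omega\odot\operatorname{Cov}(\eta)\lesssim\Omega_{d_1}.$$

By independence and (A.3), the resulting second moment is $\lesssim l\lambda^{2(d-d_1)}$. For the second, (A.4) gives the bound $l\lambda^c$. For the third, use $\operatorname{tr}(B\Omega B\Omega)\le l$ and (A.6). Since $n^{-1}\le\lambda$, the lemma follows. □

PROOF OF COROLLARY 4.1. By Theorem 4.1, it suffices to treat $\hat H_u$. Let $z_j:=\log(j/m)+\ell_m$. Then $\sum_jz_j=0$, $\sum_jz_j^2\sim m$ and $\max_j|z_j|\le C\log m$. Lemma 4.1(b) and the mean value theorem give

$$\hat H_u-H=-\frac{1+o_p(1)}{2G_um}\,Q,\qquad Q:=\sum_{j=1}^mz_j\lambda_j^{2d}I_j .$$

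By Lemma A.1, $EQ=O(m\lambda_m^\nu+\log^3n)$.

The variable $Q$ is a Gaussian quadratic form with the same eigenvalues as $K_0(\mathrm{Id}+F)$. Here $K_0$ is circulant, with eigenvalue $z_j\lambda_j^{2d}f(\lambda_j)/2$ at $\pm j$ for $1\le j\le m$, and zero elsewhere. Both $\|F\|$ and the operator norm of $K_0$ are $\lesssim1$. Hence the largest eigenvalue in modulus is $\lesssim1$, while

$$\operatorname{Var}Q=2\|K_0\|^2+O(m^{1/2}\log^Cn)\sim G_u^2m .$$

Lyapunov's theorem gives $(Q-EQ)/(G_um^{1/2})\to_dN(0,1)$. □

PROOF OF THEOREM 4.2. Put $\tau_n:=\operatorname{Var}(\sigma_1)\,n^{-1}\sum_tu_t^2$, which tends to $\operatorname{Var}(\sigma_1)$ in probability. Substitute $\tilde e=\bar\sigma u+D_{\check\sigma}u-R\tilde\Delta$ in $\tilde e'B\tilde e$, and consider the resulting terms other than $\bar\sigma^2u'Bu$.

Given $u$, the term $u'BD_{\check\sigma}u$ is a sum of independent centered variables. Its second moment is at most $C\operatorname{tr}(B\Gamma B)\lesssim l\lambda^{2d}$. The term $u'D_{\check\sigma}BD_{\check\sigma}u$ has conditional mean $\tau_n\operatorname{tr}B$, and its expected conditional variance is at most $C\|B\|^2\le Cl\lambda^{4d}$. As in Step 3 of the proof of Theorem 3.1, $\tilde\Delta'R'Bu=\mathcal O(l^d)$.

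Finally, $E\operatorname{tr}(R'BR)\le C\operatorname{tr}B\le Cl\lambda_m^{2d}$. By the Cauchy–Schwarz inequality, $\tilde\Delta'R'BD_{\check\sigma}u$ and $\tilde\Delta'R'BR\tilde\Delta$ are both $\mathcal O(n^{d-1/2}\lambda_m^{2d}l)$. Therefore

$$\sum_{j\le l}\lambda_j^{2d}\Big(\tilde I_j-\bar\sigma^2I_j-\frac{\tau_n}{2\pi}\Big)=\mathcal O(l^{1/2-c})+\mathcal O(n^{d-1/2}\lambda_m^{2d}l).$$

Let $A^*(\alpha):=m^{-1}\sum_j(j/m)^{\alpha+2d}$, which converges to $(1+2d+\alpha)^{-1}$ in $C^2(\mathcal I)$. Lemma 4.1(a), applied to each of the two remainders, gives

$$A_{\tilde I}=\bar\sigma^2A_I+\frac{\tau_n}{2\pi}\lambda_m^{2d}A^*+A^{**}.$$

Here $A^{**}\to_p0$ in $C^2(\mathcal I)$, and $A^{**}$ and its derivative are $o_p(m^{-1/2}+\lambda_m^{2d})$ near zero. The derivative of $A^*/A_I$ at $\alpha_{\tilde I}$ tends to $2d/\{G_u(1+2d)^2\}$. The theorem now follows from Lemma 4.1(c), because $1+2d=2H$. □

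## REFERENCES

[1] BUSSGANG, J. J. (1952). Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, Research Laboratory of Electronics, MIT.

[2] CAVALIERE, G., NIELSEN, M. Ø. and TAYLOR, A. M. R. (2022). Adaptive inference in heteroscedastic fractional time series models. *J. Bus. Econom. Statist.* **40** 50–65.

[3] DALLA, V., GIRAITIS, L. and HIDALGO, J. (2006). Consistent estimation of the memory parameter for nonlinear time series. *J. Time Ser. Anal.* **27** 211–251.

[4] FREDERIKSEN, P., NIELSEN, F. S. and NIELSEN, M. Ø. (2012). Local polynomial Whittle estimation of perturbed fractional processes. *J. Econometrics* **167** 426–447.

[5] GIRAITIS, L., RO­BINSON, P. M. and SAMAROV, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* **18** 49–60.

[6] GUO, H. and KOUL, H. L. (2007). Nonparametric regression with heteroscedastic long memory errors. *J. Statist. Plann. Inference* **137** 379–404.

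[7] GUO, H. and KOUL, H. L. (2008). Asymptotic inference in some heteroscedastic regression models with long memory design and errors. *Ann. Statist.* **36** 458–487. arXiv:0803.2121.

[8] HURVICH, C. M., MOULINES, E. and SOULIER, P. (2005). Estimating long memory in volatility. *Econometrica* **73** 1283–1328.

[9] HUZII, M. (1962). On a simplified method of the estimation of the correlogram for a stationary Gaussian process. *Ann. Inst. Statist. Math.* **14** 259–268.

[10] KÜNSCH, H. R. (1987). Statistical aspects of self-similar processes. In *Proceedings of the First World Congress of the Bernoulli Society* **1** 67–74. VNU Science Press, Utrecht. (The origin of the criterion (1.2).)

[11] NOURDIN, I. and PECCATI, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge Univ. Press.

[12] DE LA PEÑA, V. H. and GINÉ, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York. (For the decoupling device in Step 1 of the proof of Theorem 3.1.)

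[13] ROBINSON, P. M. (1995). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* **23** 1630–1661.

[14] ROBINSON, P. M. (1997). Large-sample inference for nonparametric regression with dependent errors. *Ann. Statist.* **25** 2054–2083.

[15] ROBINSON, P. M. and HENRY, M. (1999). Long and short memory conditional heteroskedasticity in estimating the memory parameter of levels. *Econometric Theory* **15** 299–336.

[16] ROBINSON, P. M. and HIDALGO, F. J. (1997). Time series regression with long-range dependence. *Ann. Statist.* **25** 77–104.

[17] SO, B. S. and SHIN, D. W. (1999). Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory* **15** 165–176.

[18] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
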